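# THE STEIN EFFECT WHEN THE SCALE ESTIMATE IS NOT KNOWN TO BE INDEPENDENT, WITH AN APPLICATION TO SIMULATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A location vector is to be estimated under quadratic loss from an observation $z$ and a chi-square estimate $w$ of an unknown scale parameter. The error of $z$ is a known scale mixture of normals with finite variance, but its dependence on $w$ is unknown. We show that if the joint density is only known to be within a factor $1\pm\varepsilon$ of the product of its marginals, then $z$ is proper Bayes, admissible and the only minimax estimator, for every $\varepsilon\in(0,1)$ and in every dimension. If the dependence is arbitrary but symmetric in the sign of the error, and slightly more than two moments exist, admissibility is decided by the sign of an explicit integral whenever that integral is nonzero. We also show that the sample mean is admissible in every dimension $p\ge3$ when a normal sample may be contaminated as a whole, with a larger variance and an arbitrarily small unknown shift.

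*Key words and phrases:* Minimax estimators, admissibility, scale mixture of normals, unknown dependence, Monte Carlo simulation.

## 1. Introduction

This paper asks how much of the Stein effect is owed to the independence of the estimators of location and scale. We observe

$$z=\theta+\tau e,\qquad w=\tau^2S, \tag{1.1}$$

where $\theta\in R^p$ and $\tau>0$ are unknown, and $e$ and $S>0$ have known densities $f$ and $q$. The main case is

$$f(e)=\int_0^\infty(2\pi v)^{-p/2}\exp(-|e|^2/2v)\,dF(v),\qquad S\sim\chi^2_m. \tag{1.2}$$

The loss of an estimator $\delta(z,w)$ is $|\delta-\theta|^2/\tau^2$. The joint law $P$ of $(e,S)$, called the *coupling*, is known only to lie in some class, and admissibility and minimaxity refer to the parameter $(\theta,\tau,P)$. All our classes consist of laws with densities, and estimators that agree almost everywhere are identified.

For independent $e$ and $S$ and $p\ge3$, James and Stein (1961) improve on $z$ in the normal case. Bravo and MacGibbon (1988) and Tan and Gleser (1992) do so under (1.2), extending Berger (1975). Tan and Gleser point out, citing Kelker (1970), that a scale estimate may well have the chi-square distribution and fail to be independent of $z$. The best understood form of dependence is joint spherical symmetry of the error and a residual vector, under which shrinkage remains an improvement; see Cellier *et al.* (1989) and Fourdrinier *et al.* (2018). Later work relaxes the distribution of the error (Fathi *et al.* (2022)) or finds admissible improvements under independence (Maruyama and Strawderman (2021)).

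There is reason to expect trouble from other forms of dependence. The small-disturbance expansions of Ullah *et al.* (1983) show that skewness enters the risk of Stein-rule estimators. In the present notation, $E(Se)\ne0$ contributes a term of order $\tau/|\theta|$, while the gain from shrinkage has order $\tau^2/|\theta|^2$. Such a calculation concerns particular estimators only. To our knowledge it has not been asked whether *any* estimator improves on $z$ when the marginals are right and the coupling is unknown. The known failures of the Stein effect for incompletely specified losses (Brown (1975)) and finite sample spaces (Gutmann (1982)) have other causes.

In Section 2 we show that arbitrarily weak unknown dependence makes $z$ admissible in every dimension. In Section 3 the coupling is required to be symmetric. The Stein effect then returns above a critical dimension depending on $F$ and $m$. Section 4 gives consequences for simulation, including a finite-dimensional parametric example, and Section 5 discusses the scope of the results.

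## 2. Minimax estimators under weak dependence

Let $\mathcal P_\varepsilon$ consist of the laws with marginals $f$ and $q$ whose density lies between $(1-\varepsilon)f(e)q(s)$ and $(1+\varepsilon)f(e)q(s)$. The risk of $z$ is the constant $M=E|e|^2$.

**THEOREM 2.1.** *Let $p\ge1$ and $0<\varepsilon<1$. Suppose that $Ee=0$ and $M<\infty$, that $f$ and $q$ are positive, and that $f$ is bounded away from zero near the origin and $q$ on some interval. Then $z$ is the unique Bayes estimator for a proper prior on $R^p\times(0,\infty)\times\mathcal P_\varepsilon$. Hence, over $\mathcal P_\varepsilon$, $z$ is admissible and is the only minimax estimator.*

*Note.* The assumptions hold under (1.2) if $Ev<\infty$, and also for its elliptical versions. The proof applies unchanged to the loss $(\delta-\theta)'Q(\delta-\theta)/\tau^2$ with $Q$ positive definite.

PROOF OF THEOREM 2.1. Under the prior, $\tau$ will be uniform on $(0,1)$, $\theta$ will be independent of $\tau$ with a slowly varying density $\omega$, and $P$ will be a function of $(\theta,\tau)$. The dependence is chosen to cancel the shrinkage that $\omega$ would otherwise call for.

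*Step 1: the density $\omega$.* Let $0<\eta<1$, and let $\omega_0$ be the density proportional to $\exp\{-\eta(1+|\theta|^2)^{1/2}\}$. Define a probability measure $\mu$ and a density $\omega$ by

$$\int\varphi\,d\mu=\frac1{2M}\int_0^1(1-\log u)\,E[|e|^2\varphi(ue)]\,du,\qquad \omega=\sum_{j\ge0}2^{-j-1}\mu^{*j}*\omega_0 .$$

Then $|\nabla\omega|\le\eta\omega$ and $\mu*\omega\le2\omega$. For $0<\tau\le1$ put

$$A_\tau(z)=\int e\,\omega(z-\tau e)f(e)\,de,\qquad B_\tau(z)=\int_\tau^1A_u(z)\,\frac{du}u .$$

Since $Ee=0$, we have $|A_\tau(z)|\le\eta\int_0^\tau E[|e|^2\omega(z-ue)]\,du$. Integrating this bound gives

$$|A_\tau|+|B_\tau|\le2M\eta\,\mu*\omega\le4M\eta\,\omega. \tag{2.1}$$

*Step 2: a perturbation that preserves $f$.* Choose $r>0$ so that $f$ is bounded away from zero on $|e|\le2r$. Let $\chi$ be the uniform density on the ball of radius $r$, and let $a(u)=(p+2)r^{-2}u\chi(u)$, so that $\int u\,a(u)'du=I_p$. For a bounded vector field $V$ define

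$$K_\tau V(\theta,e)=\int a(u)'\{\chi(e-u)V(\theta+\tau e)-\chi(e)V(\theta+\tau e+\tau u)\}\,du .$$

Then

$$\int K_\tau V(\theta,e)\,de=0,\qquad\int e\,K_\tau V(z-\tau e,e)\,de=V(z). \tag{2.2}$$

The first identity follows on replacing $e$ by $e+u$ in the first term. The second follows from $\int e\chi(e-u)de=u$ and $\int e\chi(e)de=0$. Moreover, $K_\tau V$ vanishes for $|e|>2r$, and for $\tau\le1$ it is bounded by $C\sup_{|y-\theta|\le2r}|V(y)|$.

*Step 3: the coupling.* Let $\ell$ be the density of $t=\frac12\log S$. Choose a compactly supported $C^1$ density $\psi$ with $\psi+|\psi'|\le C\ell$. Given $(\theta,\tau)$, let $(e,t)$ have density

$$f(e)\ell(t)+\frac{K_\tau A_\tau(\theta,e)\{\psi(t)-\ell(t)\}+K_\tau B_\tau(\theta,e)\psi'(t)}{\omega(\theta)} . \tag{2.3}$$

The second term integrates to zero in $t$, and by (2.2) also in $e$. By (2.1) and $|\nabla\log\omega|\le1$, its absolute value is at most $C\eta f(e)\ell(t)$, with $C$ free of $\eta$, $\theta$ and $\tau$. For small $\eta$, (2.3) therefore defines a member of $\mathcal P_\varepsilon$.

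*Step 4: the Bayes estimator.* Put $x=\frac12\log w=t+\log\tau$. By (2.2), the product of $E[e/\tau\mid z,x]$ and the marginal density of $(z,x)$ is

$$\int_0^1\{A_\tau(z)\psi(x-\log\tau)+B_\tau(z)\psi'(x-\log\tau)\}\frac{d\tau}\tau=-\Big[B_\tau(z)\psi(x-\log\tau)\Big]_{\tau=0}^{\tau=1}=0,$$

because $B_1=0$ and $\psi$ has compact support. The conditional expectation exists: with $|e|$ in place of $e$, the same product has $z$-integral at most $2E|e|$ for each $x$.

It follows that the posterior expected loss of $z+g(z,w)$ is

$$E[|e|^2\mid z,w]+|g(z,w)|^2E[\tau^{-2}\mid z,w].$$

The marginal density of $(z,w)$ is positive. The Bayes risk thus exceeds $M$ unless $g=0$ almost everywhere. □

In the normal case, only the coordinates known to be independent of the scale estimate count toward the critical dimension three.

**COROLLARY 2.1.** *Let $e=(e^{(1)},e^{(2)})\sim N(0,I_p)$, where $e^{(2)}$ has dimension $d$, $1\le d<p$, and let $S\sim\chi^2_m$. Suppose that $e^{(2)}$ is independent of $(e^{(1)},S)$, whose law ranges over $\mathcal P_\varepsilon$. Then $z$ is admissible if and only if $d\le2$.*

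PROOF. If $d\ge3$, apply the James–Stein estimator to $z^{(2)}$. If $d\le2$, we use the method of Blyth (1951). There are compactly supported Lipschitz functions $\varphi_j$ on $R^d$, equal to 1 on the unit ball, with $\int|\nabla\varphi_j|^2\to0$. Use the prior of Theorem 2.1 for the first block. Given $\tau$, assign to $\theta^{(2)}$ the finite measure $\varphi_j^2*N(0,(1-\tau^2)I)$. Write $E_j$ for the resulting integral.

Now $z^{(2)}$ has marginal density $m_j=\varphi_j^2*N(0,I)$ whatever $\tau$ is, so it is independent of $(\tau,e^{(1)},z^{(1)},w)$. Hence

$$E_j[e^{(1)}/\tau\mid z,w]=0,\qquad E_j[e^{(2)}/\tau\mid z,w]=-\nabla\log m_j(z^{(2)}).$$

Suppose that $z+g$ has risk at most $p$ everywhere. Then $N_j=E_j[|g|^2/\tau^2]$ is finite, and $N_j\le2E_j[|g|\,|\nabla\log m_j|]$. Since $\tau\le1$, the Cauchy–Schwarz inequality gives

$$N_j\le4\int|\nabla m_j|^2/m_j\le16\int|\nabla\varphi_j|^2\to0 .$$

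The $m_j$ are bounded below by a fixed positive function, so $g=0$. □

## 3. Minimax estimators under symmetric dependence

Throughout this section $p\ge3$, (1.2) holds, and $Ev^{1+\kappa}<\infty$ for some $\kappa>0$. Let $\mathcal P_{\rm sym}$ consist of all couplings with a density under which $(e,S)$ and $(-e,S)$ have the same law. No limit is placed on the strength of the dependence. Put

$$Y=|e|^2-2e_1^2,\qquad\Gamma=\int_0^1Q_S(u)\,Q_Y(1-u)\,du, \tag{3.1}$$

where $Q_S$ and $Q_Y$ are quantile functions.

Let $P_*$ be the singular coupling in which $S$ is a decreasing function of $Y$, and let $s_0$ be the value of this function at $Y=0$. By the rearrangement inequality, $P_*$ minimizes $E[\varphi(S)Y]$ for nondecreasing $\varphi$. In particular, $\Gamma=E_*(SY)$ is the smallest possible value of $E(SY)$.

**THEOREM 3.1.** *Under the assumptions of this section:*

(a) *If $\Gamma>0$, there are $c_1,c_2>0$ such that*

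$$\delta(z,w)=\Big(1-\frac{c_1w}{|z|^2+c_2w}\Big)z \tag{3.2}$$

*has smaller risk than $z$ for all $\theta$, $\tau$ and $P\in\mathcal P_{\rm sym}$.*

(b) *If $\Gamma<0$, then over $\mathcal P_{\rm sym}$ the estimator $z$ is admissible and is the only minimax estimator.*

*Note.* The condition $\Gamma>0$ asks, uniformly in $P$, that the trace of $E(See')$ exceed twice its largest eigenvalue. It is thus an analogue of the condition of Bock (1975). The form (3.2), and the method of averaging over rotations to obtain a radial differential inequality, go back to Stein (1956). Part (b) places no equivariance restriction on the competitors.

PROOF OF THEOREM 3.1. We may assume $\kappa\le1/4$ and, after rescaling $z$, that $Ev=1$.

(a) By invariance take $\tau=1$ and $\theta=(\rho,0,\dots,0)'$. Put

$$D=\rho^2+|e|^2+c_2S,\qquad D_\pm=D\pm2\rho e_1,\qquad U_\pm=\rho^2/|\theta\pm e|^2 .$$

The average of $e'z/D_+$ over the two signs of $e$ is

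$$\frac{D|e|^2-2\rho^2e_1^2}{D_+D_-}\ge\frac Y2\Big(\frac1{D_+}+\frac1{D_-}\Big).$$

Let $W=\frac12(\rho^2+c_2)S(D_+^{-1}+D_-^{-1})$. The risk of (3.2) minus that of $z$, denoted $\Delta$, then satisfies

$$(\rho^2+c_2)\Delta\le-2c_1E(WY)+c_1^2E(S+S^2U_+). \tag{3.3}$$

By Lemma A.1 in the Appendix and Hölder's inequality, the last expectation is bounded uniformly in $\rho$ and $P$. The same argument, applied given $v$, shows that $E(|e|^2U_\pm)^{1+\kappa}\le CEv^{1+\kappa}$. Now $|Y|\le|e|^2$, $W\le1+S(U_++U_-)/2$, and $S$ has all moments. Hence $WY$ is uniformly integrable over $\rho$, $c_2$ and $P$.

Let $\varphi(s)=(\rho^2+c_2)s/(\rho^2+c_2s)$, which is at most $1+s$. As $c_2\to\infty$, $W-\varphi(S)\to0$ uniformly in $\rho$ and over compact subsets of $R^p\times(0,\infty)$. The marginals being fixed, it follows that $E(WY)-E[\varphi(S)Y]\to0$ uniformly in $\rho$ and $P$.

The function $\varphi$ is nondecreasing and $\varphi(s)/s$ is nonincreasing. Under $P_*$, $Y$ has the sign of $s_0-S$. Therefore

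$$E[\varphi(S)Y]\ge E_*[\varphi(S)Y]\ge\frac{\varphi(s_0)}{s_0}\,\Gamma\ge\frac\Gamma{1+s_0}.$$

Thus (3.3) is negative for all $\rho$ and $P$ if $c_2$ is large and $c_1$ is small.

(b) Suppose that an estimator $z+g$ other than $z$ has risk nowhere greater than that of $z$. We use the independent coupling to attach a growth exponent to $g$, and a dependent coupling to exclude every value of that exponent.

*Step 1: the independent coupling.* For a bounded radial function $h\ge0$ put

$$\Phi_h(R)=\int_{|y|\le R}h(y)\,dy,\qquad V_h(y)=-\frac{\Phi_h(|y|)\,y}{\sigma_p|y|^p},$$

where $\sigma_p$ is the area of the unit sphere. Thus $V_h$ is the radial vector field with divergence $-h$. Let $k$ be the density (1.2) with mixing distribution $v\,dF(v)$, so that $\nabla k(e)=-ef(e)$. Define

$$\bar g_\tau(y)=\tau^{-1}Eg(\tau y,\tau^2S),\qquad h_\tau(\theta)=-\int e'\bar g_\tau(\theta+e)f(e)\,de. \tag{3.4}$$

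By Lemma A.2 we may assume that $g$ is orthogonally equivariant and that, with $C$ free of $\tau$,

$$0<h_\tau\le2p,\qquad k*\bar g_\tau=V_{h_\tau},\qquad\Phi_{h_\tau}(R)\le CR^{p-2}. \tag{3.5}$$

*Step 2: a dependent coupling.* Lemma A.3 provides $P\in\mathcal P_{\rm sym}$ with density

$$f(e)q(s)+\sum_{j=1}^Jf_j(e)q_j(s). \tag{3.6}$$

Here $q_j$ is the density of $\lambda_j^2S$ for some $0<\lambda_j\le1$. Each $f_j$ is smooth, even, compactly supported and invariant under orthogonal maps fixing the first axis. With $\gamma_j(t)=\int(|e|^2-te_1^2)f_j(e)de$, the lemma also gives

$$p-t+\sum_{j=1}^J\lambda_j^t\gamma_j(t)=\frac{E_P[S^{t/2}(|e|^2-te_1^2)]}{ES^{t/2}}\le-c<0,\qquad2\le t\le p. \tag{3.7}$$

Let $f_j^u$ be $f_j$ with its axis rotated to the unit vector $u$. The risk inequality implies $E(e'g)\le0$ under each rotated coupling. At location $\tau\theta$ and scale $\tau$, this says

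$$h_\tau(\theta)-\sum_{j=1}^J\int f_j^u(e)\,e'\lambda_j\bar g_{\lambda_j\tau}\Big(\frac{\theta+e}{\lambda_j}\Big)de\ge0. \tag{3.8}$$

Fix $0<\eta\le\kappa$ and let $\nu(d\tau)=\frac\eta2\exp(-\eta|\log\tau|)\,d\tau/\tau$. Put $h^\lambda=\int h_{\lambda\tau}\,\nu(d\tau)$ and $h=h^1$. Then

$$\lambda^\eta h\le h^\lambda\le\lambda^{-\eta}h,\qquad0<\lambda\le1. \tag{3.9}$$

Let $K_0$ be the convolution of the $J$ densities $\lambda_j^{-p}k(\cdot/\lambda_j)$, and let $K_j$ be the same convolution with the $j$-th factor omitted. Set $\lambda_0=1$ and $H_j=K_j*h^{\lambda_j}(\cdot/\lambda_j)$ for $0\le j\le J$. Integrate (3.8) with respect to $\nu$ and convolve it in $\theta$ with $K_0$. By (3.5), for all $\theta$ and $u$,

$$H_0(\theta)-\sum_{j=1}^J\int f_j^u(e)\,e'V_{H_j}(\theta+e)\,de\ge0. \tag{3.10}$$

*Step 3: a test function.* Let $a=\limsup_{R\to\infty}\log\Phi_h(R)/\log R$. By (3.5), $0\le a\le p-2$. Define

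$$\omega_L(R)=R^{\eta-a}(1+R^2/L)^{-\eta},\qquad I_L(H)=\int_0^\infty\omega_L(R)\,\Phi_H(R)\,\frac{dR}R .$$

The local exponent $a_L(R)=-R\omega_L'(R)/\omega_L(R)$ lies in $[a-\eta,a+\eta]$. By the definition of $a$ and the monotonicity of $\Phi_h$, $I_L(h)$ is finite and tends to infinity with $L$.

Below, the constants in $O(\eta)$ depend only on (3.6), and $o(1)$ refers to $L\to\infty$ with $\eta$ fixed. We claim that

$$I_L(H_j)=\{\lambda_j^{p-a}+O(\eta)+o(1)\}\,I_L(h),\qquad0\le j\le J. \tag{3.11}$$

With $H=h^{\lambda_j}(\cdot/\lambda_j)$ in place of $H_j$, this follows from (3.9) and a change of variable. It remains to account for the convolution.

Write $I_L(H)=\int T_L(|y|)H(y)dy$, where $T_L(R)=\int_R^\infty\omega_L(r)\,dr/r$. Let $X\sim K_j$. It is a scale mixture of normals with $E|X|^{2\kappa}<\infty$. Since $T_L$ is nonincreasing and $R^{p-1}T_L(R)$ is nondecreasing,

$$E\big|T_L(|y+X|)-T_L(|y|)\big|\le T_L(|y|)\,E\big|(|y|/|y+X|)^{p-1}-1\big| .$$

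The last expectation tends to zero as $|y|\to\infty$, by Lemma A.1. Over any fixed ball, the integral of the left side is bounded uniformly in $L$, because $|T_L(R)-T_L(1)|\le R^{2-p}+R^\eta/\eta$. As $H$ is bounded and $I_L(H)\to\infty$, we obtain $I_L(K_j*H)/I_L(H)\to1$. This proves (3.11).

*Step 4: the contradiction.* Take $u=\theta/|\theta|$ in (3.10), multiply by $\omega_L(|\theta|)$, and integrate. The first term gives

$$\int_0^\infty a_L\,\omega_L\,\Phi_{H_0}\,\frac{dR}R=\{a+O(\eta)\}I_L(H_0).$$

For $j\ge1$ put $\Psi_j(\theta,e)=\omega_L(|\theta|)f_j^{\theta/|\theta|}(e)$. Substituting $y=\theta+e$, the $j$-th term with its sign becomes

$$\int\frac{\Phi_{H_j}(|y|)}{\sigma_p|y|^p}\;y'\Big[\int e\,\Psi_j(y-e,e)\,de\Big]dy. \tag{3.12}$$

For large $R=|y|$, Taylor's formula gives, uniformly in $L$,

$$\Psi_j(y-e,e)=\Psi_j(y,e)-e'\nabla_\theta\Psi_j(y,e)+O(\omega_L(R)/R^2).$$

The leading term contributes nothing, since $f_j$ is even. By axial symmetry, $\int ee'f_j^u(e)de=\alpha_juu'+\beta_j(I-uu')$ for constants $\alpha_j,\beta_j$. Taking the divergence of this matrix multiplied by $\omega_L$, we find

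$$\begin{aligned}y'\int e\,\Psi_j(y-e,e)\,de&=\omega_L(R)\{a_L(R)\alpha_j-(p-1)(\alpha_j-\beta_j)+O(1/R)\}\\&=\omega_L(R)\{\gamma_j(p-a)+O(\eta)+O(1/R)\}.\end{aligned}$$

A fixed ball contributes to (3.12) an amount bounded uniformly in $L$. So (3.12) equals $\{\gamma_j(p-a)+O(\eta)+o(1)\}I_L(H_j)$.

To justify the change in the order of integration, first multiply $\omega_L$ by $\zeta(|\theta|/N)$, where $\zeta\ge0$ is smooth, equals 1 on $[0,1]$ and vanishes beyond 2. The same expansion shows that this changes each term by $O(\int_{N/2}^\infty\omega_L\Phi_{H_j}dR/R)$, which vanishes as $N\to\infty$.

Now add the terms, divide by $I_L(h)$, use (3.11), and let $L\to\infty$. The result is

$$a+\sum_{j=1}^J\lambda_j^{p-a}\gamma_j(p-a)\ge-C\eta .$$

Although $a$ may depend on $\eta$, we always have $p-a\in[2,p]$. For small $\eta$ this contradicts (3.7). □

Fix $F$ and $m$. Raising $p$ by one adds $e_{p+1}^2$ to $Y$, and so raises $\Gamma$ by at least the positive constant $\min E(Se_1^2)$, the minimum being over all couplings. There is therefore a finite critical dimension, and Theorem 3.1 leaves at most one value of $p\ge3$ undecided.

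For normal errors, the Cauchy–Schwarz inequality gives $\Gamma>m(p-2)-2\sqrt{mp}$. Thus $z$ is inadmissible if $m(p-2)^2\ge4p$. This covers $p=3$ with $m\ge12$, and $p\ge8$ with any $m$.

In the other direction, let $p=3$, write $e_2^2+e_3^2=-2\log U$, and put $T=-2\log(1-U)$. Then $T\sim\chi_2^2$ and $\mathrm{Cov}(T,Y)=4(1-\pi^2/6)<-2.5$. Take $S=e_1^2$ for $m=1$ and $S=T$ for $m=2$. For $m=3,4$, take $T+e_1^2$ plus an independent $\chi^2_{m-3}$. In each case $E(SY)<0$. Hence *a trivariate normal observation is admissible over $\mathcal P_{\rm sym}$ if $m\le4$*.

Heavy tails make the critical dimension arbitrarily large. For the $t$ distribution with $1/v\sim\chi^2_\nu$, $\nu>2$, write $Y=vY_0$. The number $s_0$ does not depend on $\nu$. For any fixed $s_1>0$, under $P_*$ the variable $Y$ is bounded above on $\{S>s_1\}$ by a quantile that stays bounded as $\nu\downarrow2$. Hence

$$\Gamma\le\frac{s_1EY_0^+-s_0EY_0^-}{\nu-2}+O(1).$$

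Taking $s_1$ small shows that, for any given $p$ and $m$, $\Gamma<0$ when $\nu$ is close enough to 2.

## 4. Application to Monte Carlo simulation

Exact marginals with an unknown coupling arise when two experiments share a stream of random numbers. Consider the control variates problem of Tan and Gleser (1992), with $n\ge p+3$ normal runs and $p$ controls of known mean $\mu_x$ and covariance $\Sigma_{xx}$. The least squares estimator $b$ of the slope $\beta$ has an elliptical $t$ distribution with finite variance. If $(b,w)$ is independent of $(\bar y,\bar x)$, their variance formula reads

$$\mathrm{Var}\{\bar y-\delta(b,w)'(\bar x-\mu_x)\}=\frac1n\{\sigma_{yy\cdot x}+E(\delta-\beta)'\Sigma_{xx}(\delta-\beta)\},$$

where $\sigma_{yy\cdot x}$ is the residual variance.

They take $w$ to be the residual sum of squares, which is independent of $b$, and obtain a uniform variance reduction for $p\ge3$. Suppose instead that $w$ has the same chi-square law, but that its coupling with $b$ is only known to lie in $\mathcal P_\varepsilon$. By Theorem 2.1, no choice of $\delta(b,w)$ then gives a uniform reduction.

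The Stein effect can also disappear when the nuisance parameter is finite-dimensional. Let $X_1,\dots,X_n\in R^p$, $n\ge2$, be runs that share one random environment, and fix $\lambda>1$. Given the environment, the runs are independent with common distribution

$$\begin{cases}N(\theta-\alpha\tau\xi,\ n\tau^2I_p)&\text{in an environment of probability }1-\alpha,\\ N(\theta+(1-\alpha)\tau\xi,\ n\lambda^2\tau^2I_p)&\text{in an environment of probability }\alpha.\end{cases} \tag{4.1}$$

The mean response is $\theta$, and the pair $z=\bar X$, $w=n^{-1}\sum|X_i-\bar X|^2$ is sufficient. For $\xi=0$ this is the spherical contaminated normal model. There the James–Stein estimator dominates $\bar X$ for every $\alpha$ when $p\ge3$.

**THEOREM 4.1.** *Let $p\ge3$ and $0<\varepsilon<1$. In model (4.1), let $\theta$, $\tau$, $\alpha$ and $\xi$ be unknown, subject to $0\le\alpha\le\varepsilon$ and $|\xi|\le\varepsilon$. Then $\bar X$ is admissible among all estimators based on the sample.*

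PROOF. Otherwise, by sufficiency and convexity, some $z+g(z,w)$ with $g\ne0$ dominates $z$. The model contains the independent normal case $\alpha=0$, so Lemma A.2 applies with $k=f$ standard normal. We may thus assume that, in the normal model with mean $\vartheta$ and scale $\tau$,

$$Eg=-\phi_\tau(|\vartheta|)\frac{\vartheta}{|\vartheta|^p},\qquad E(z-\vartheta)'g=-\tau^2\frac{\phi_\tau'(|\vartheta|)}{|\vartheta|^{p-1}} .$$

Here $\phi_\tau(R)=\tau^p\Phi_{h_\tau}(R/\tau)/\sigma_p$ is increasing, and $0<\phi_\tau(R)\le C\tau^2R^{p-2}$.

Take $\alpha=\varepsilon$ and $\xi=-\varepsilon u$ with $|u|=1$. Choose $\theta$ so that the two means in (4.1) are $R_1u$ and $Ru$, where $R>0$ and $R_1=R+\varepsilon\tau$. Domination implies $E(z-\theta)'g\le0$, that is,

$$\frac{\alpha\{(1-\alpha)\varepsilon\tau\phi_{\lambda\tau}(R)-\lambda^2\tau^2\phi_{\lambda\tau}'(R)\}}{R^{p-1}}\le\frac{(1-\alpha)\{\alpha\varepsilon\tau\phi_\tau(R_1)+\tau^2\phi_\tau'(R_1)\}}{R_1^{p-1}} .$$

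With $c=\lambda^2/\{\varepsilon^2(1-\varepsilon)\}$, it follows that

$$\phi_{\lambda\tau}(R)-c\tau\phi_{\lambda\tau}'(R)\le\phi_\tau(R+\varepsilon\tau)+c\tau\phi_\tau'(R+\varepsilon\tau).$$

Let $N(\tau)=\int_0^\infty\exp(-R)\phi_\tau(R)dR$. This is positive, at most $C\tau^2$, and equal to $\int_0^\infty\exp(-R)\phi_\tau'(R)dR$. Integrating the last inequality against $\exp(-R)$ gives

$$(1-c\tau)N(\lambda\tau)\le\exp(\varepsilon\tau)(1+c\tau)N(\tau).$$

Apply this at $\tau_j=\lambda^{-j}/(2c)$, $j\ge1$. Since $\sum\tau_j<\infty$, the product of the resulting factors converges. Hence $N(\tau_0)\le C'N(\tau_j)\to0$, which contradicts $N(\tau_0)>0$. □

## 5. Comments

1. Theorem 2.1 concerns exact domination, and does not say that shrinkage does great harm. For normal errors and $\tau=1$, let $z+g$ be the James–Stein estimator and put $G=E|g|^2$ under independence. Its risk is then $p-G$. Under any $P\in\mathcal P_\varepsilon$, its risk is at most
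$$p-G+\varepsilon(G+2\sqrt{pG})\le p+\frac{\varepsilon^2p}{1-\varepsilon}.$$
The theorem says that every estimator other than $z$ must accept some excess over $p$.

2. In Theorem 2.1, $z$ is both unbiased and proper Bayes. The familiar argument against this combination needs an integrability condition; compare Bickel and Mallows (1988). Here it would need $E(|\theta'e|/\tau)<\infty$, which fails because $\tau$ is uniform on $(0,1)$.

3. The case $\Gamma=0$ is not settled. Also, the runs in (4.1) are exchangeable rather than independent. We do not know whether an analogue of Theorem 4.1 holds for independent samples from densities uniformly close in ratio to the normal.

## Appendix

**LEMMA A.1.** *Let $X$ be a scale mixture of $N(0,I_p)$ and let $0<t<p$. Then $E(|y|/|y+X|)^t\le C(t,p)$ for all $y$, and $(|y|/|y+X|)^t\to1$ in $L^1$ as $|y|\to\infty$.*

PROOF. A radially nonincreasing density is at most $C|x|^{-p}$. On the event $|y+X|\le|y|/2$ we have $|X|\ge|y|/2$. The expectation is therefore at most

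$$2^t+C|y|^{t-p}\int_{|x|\le|y|/2}|x|^{-t}dx,$$

which is bounded. Applying this with a slightly larger $t$ gives uniform integrability, and hence the second assertion. □

**LEMMA A.2.** *Make the assumptions of Section 3, with $Ev=1$. Consider a class of laws of $(e,S)$, each having a density and finite $E|e|^2$, which is invariant under orthogonal transformations of $e$ and contains $f(e)q(s)$. Suppose that an estimator other than $z$ has risk nowhere greater than that of $z$. Then so does an orthogonally equivariant estimator $z+g$ satisfying (3.5). The integrals of $|\bar g_\tau|^2$ over unit balls are bounded uniformly in $\tau$ and in the center.*

PROOF. Under independence, the risk inequality gives

$$0<E|g|^2/\tau^2\le-2E(e'g)/\tau\le4p,$$

the last step by the Cauchy–Schwarz inequality. Replace $g$ by the Haar average of $O'g(Oz,w)$ over orthogonal $O$. This preserves the risk inequality by convexity, and preserves $h_\tau>0$ by linearity. Jensen's inequality now gives

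$$f*|\bar g_\tau|^2\le2h_\tau\le4p,$$

which implies the local bounds. Since $\nabla k=-ef$, the radial field $k*\bar g_\tau$ has distributional divergence $-h_\tau$. It therefore equals $V_{h_\tau}$.

The last bound in (3.5) is immediate for $R\le1$. For $R\ge1$ put $\pi(y)=(1+|y|^2/R^2)^{-p/2-\kappa}$. Then $|\nabla\pi|\le C\pi/R$ and $f*\pi\ge\pi/C$.

We also have $k*\pi\le C\pi$. This is clear for $|y|\le2R$. For $|y|>2R$, split the convolution at $|e|=|y|/2$. On the outer part use $k(e)\le C|e|^{-p-2\kappa}$, which holds because $k$ is radially nonincreasing with a finite moment of order $2\kappa$.

The finite number $N=\int\pi h_\tau$ therefore satisfies

$$N=\int(k*\nabla\pi)'\bar g_\tau\le\frac CR\Big(\int\pi\Big)^{1/2}\Big(\int\pi|\bar g_\tau|^2\Big)^{1/2}\le CR^{p/2-1}N^{1/2}.$$

Thus $\Phi_{h_\tau}(R)\le CN\le CR^{p-2}$. □

**LEMMA A.3.** *Under the assumptions of Section 3, with $Ev=1$ and $\Gamma<0$, there is a coupling of the form (3.6) satisfying (3.7).*

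PROOF. Under $P_*$, $Y$ has the sign of $s_0-S$. So for $2\le t\le p$,

$$E_*[S^{t/2}(|e|^2-te_1^2)]\le E_*(S^{t/2}Y)\le s_0^{t/2-1}\Gamma<0 .$$

The integrands are jointly continuous, and by Hölder's inequality they are uniformly integrable over $t$ and over all couplings. It is therefore enough to approximate $P_*$ weakly by couplings of the form (3.6).

Divide $R^p$ into sets $A_1,\dots,A_N$ of equal probability according to decreasing values of $Y$. Divide $(0,\infty)$ into intervals $B_1,\dots,B_N$ of equal probability according to increasing values of $S$. The laws with densities

$$Nf(e)q(s)\sum_i1_{A_i}(e)1_{B_i}(s) \tag{A.1}$$

converge weakly to $P_*$ as $N\to\infty$.

Fix $N$. Approximate $1_{A_i}$ in $L^1(f)$ by a smooth $a_i$ with $0\le a_i\le1_{A_i}$ and compact support avoiding the origin. By averaging, take $a_i$ even and axially symmetric. Approximate $1_{B_i}$ in $L^1(q)$ by its Bernstein polynomial $b_i$ in the variable $\exp(-s)$. Use one degree for all $i$, so that $b_i\ge0$ and $\sum b_i\le1$. After multiplication by constants at most 1 and close to 1, the $a_i$ have equal means, and so do the $b_i$. Then

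$$f(e)q(s)\Big\{1+N\sum_ia_i(e)b_i(s)-\sum_ia_i(e)\sum_ib_i(s)\Big\}$$

is nonnegative, has marginals $f$ and $q$, and is as close as we please to (A.1) in $L^1$. It has the form (3.6), because $f$ is smooth away from the origin and $\exp(-js)q(s)$ is proportional to the density of $S/(1+2j)$. □
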